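# Exponentially Small Convergence Exponents in Gradient Learning of Pi-Sigma Networks Based on First-Order Takagi-Sugeno Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper constructs noise-free training sets on which constant-step gradient learning of a first-order Takagi-Sugeno Pi-Sigma network is extremely slow. For small learning rates and almost every initial value near the true weights, the weight error after $k$ steps has exact order $k^{-1/(2\rho-2)}$. Here $\rho=3^{m-1}$ for one rule with $m\ge2$ inputs, and $\rho=3^{n(m-5)}$ for $n$ rules with $m\ge6$ inputs. Conversely, at an isolated zero of the error function, $\rho$ is bounded in terms of $n$ and $m$ alone. For such zeros and integer inputs of polynomial size, the examples maximize $\log\rho$ up to a logarithmic factor.

**Keywords** first-order Takagi-Sugeno system; Pi-Sigma network; convergence rate; lower bound; Łojasiewicz exponent.

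**MR(2020) Subject Classification** 68T07; 93C42; 90C26; 14P15

## 1. Introduction

A Takagi-Sugeno (T-S) system [1] describes a nonlinear map by fuzzy rules. It can be written as a Pi-Sigma network [2, 3] and trained by the gradient method. Wu et al. [4] analyzed this method for zero-order rules. Liu, Yang, Yang and Wu [5] treated first-order rules and showed that, for bounded weights and a small learning rate, the error decreases and its gradient tends to zero. Convergence of the weights was studied in [6]. Since the error is analytic, the Łojasiewicz inequality gives convergence of the weights, at some power rate, under the same hypotheses [7, 8]. It does not say which power.

Exact exponents are known for other models. The error of an overparameterized network learning one ReLU neuron decays like the inverse cube of time [9]. For matrix factorization of depth $L$, the worst Łojasiewicz exponent is $1-1/(2L)$ [10, 11]. Exponentially long transients are also known [12, 13]. Exponents exponentially close to $1$ arise from polynomial systems designed by hand, such as chains $t_{l+1}=t_l^d$ [14]. In learning, however, the model is fixed and only the samples can be chosen.

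We show that the samples suffice. Our training sets have Łojasiewicz exponent $1-1/(2\rho)$, where $\rho$ is exponential in the number of weights, although the number of samples is only linear in it. For instance, one rule with five inputs and 16 samples converges like $k^{-1/160}$. To our knowledge, no such lower bound was known for a neuro-fuzzy system. The cause is that a change of slope in a first-order rule can be hidden, up to a cubic term, by moving its center and width. We also prove upper bounds at isolated zeros of the error.

Several ingredients are borrowed. The chain principle is classical [14], and iteration of logarithmic expressions with a triple zero appears in [15]. The decomposition in Lemma 5.4 is the Morse ravine of [16], and its null-set step is the usual stable manifold argument [17]. The upper bounds rest on theorems of Gwoździewicz [18] and Gabrielov [19], with a reduction to few constraints in the spirit of [14]. The main new step is to realize the chain by samples, within one rule and across rules that overlap everywhere.

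Section 2 recalls the network and the algorithm, and Section 3 defines the training sets. The theorems are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. First-order Takagi-Sugeno network and its learning algorithm

### 2.1. Pi-Sigma network

We use the model of [5]. For $\mathbf x\in\mathbb R^m$, the output of a network with $n$ rules is

$$y(\mathbf x)=\sum_{i=1}^nY_i(\mathbf x),\qquad Y_i(\mathbf x)=\Big(p_{0i}+\sum_{l=1}^mp_{li}x_l\Big)h_i(\mathbf x),\qquad h_i(\mathbf x)=\exp\Big(-\sum_{l=1}^mb_{li}^2(x_l-a_{li})^2\Big).\tag{1}$$

The coefficients $p_{li}$, centers $a_{li}$ and reciprocal widths $b_{li}$ form the weight vector $\mathbf W\in\mathbb R^N$, where $N=n(3m+1)$.

### 2.2. Gradient learning

For a training set $\{\mathbf x^j,O^j\}_{j=1}^J$ and a constant learning rate $\eta>0$, the error function and the learning sequence are

$$E(\mathbf W)=\frac12\sum_{j=1}^J\big(y(\mathbf x^j)-O^j\big)^2,\qquad \mathbf W^{k+1}=T(\mathbf W^k):=\mathbf W^k-\eta\nabla E(\mathbf W^k).\tag{2}$$

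We write $f\asymp g$ if $cg\le f\le Cg$ with positive constants $c,C$, either near the point under discussion or for large $k$. We write $f\sim g$ if $f/g\to1$.

## 3. Construction of the training sets

**Definition 3.1** *An isolated zero $\mathbf W^*$ of $E$ is called an isolated exact fit. Its order is the infimum of the numbers $\rho$ for which $E(\mathbf W)\ge c\|\mathbf W-\mathbf W^*\|^{2\rho}$ near $\mathbf W^*$ with some $c>0$. For an integer $\rho\ge2$, it is a ravine point of order $\rho$ if*

$$E\asymp t^{2\rho}+\|\boldsymbol\sigma\|^2$$

*in some analytic coordinates $(t,\boldsymbol\sigma)\in\mathbb R\times\mathbb R^{N-1}$ centered at $\mathbf W^*$.*

Each training set below is specified by its inputs and a true weight vector $\mathbf W^*$. The desired outputs are the outputs of (1) at $\mathbf W^*$. A star denotes a value at $\mathbf W^*$, and $\mathbf e_1,\dots,\mathbf e_m$ are the unit vectors.

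**The set $\mathcal S_m$** ($n=1$, $m\ge2$). Take $p_0^*=1$ and $p_1^*=\dots=p_m^*=2$, with arbitrary $a_l^*$ and arbitrary $b_l^*\ne0$. The $3m+1$ inputs are

$$\mathbf 0,\qquad\pm2\mathbf e_l\ \ (1\le l\le m),\qquad\mathbf e_l+6\mathbf e_{l+1}\ \ (1\le l<m),\qquad\mathbf e_m.$$

**The set $\mathcal S_{n,m}$** ($n\ge1$, $m\ge6$). Put $d=m-4$, and take all $p_{0i}^*$ and $b_{li}^*$ equal to $1$. For $1\le l\le d$, take $a_{li}^*=0$, and take $p_{li}^*=2$ for odd $i$ and $p_{li}^*=-2$ for even $i$. The last four slopes are $(2,2,-2,-2)$ for rule $1$ and $(2,2,2,2)$ for the other rules. The last four centers of rule $i$ are

$$\big(i+\lceil i/2\rceil,\ i,\ i+\lfloor i/2\rfloor,\ i\big).$$

Put $\mathbf f_\nu=\mathbf e_{d+\nu}$, $\mathbf g_1=\mathbf f_1-\mathbf f_2$, $\mathbf g_2=\mathbf f_3-\mathbf f_4$ and $\mathbf g_0=\mathbf g_1+\mathbf g_2$. The three vectors $\mathbf g_0,\mathbf g_1,\mathbf g_2$ are orthogonal to every true slope vector, and

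$$\mathbf a_i^*\cdot\mathbf g_0=i,\qquad\mathbf a_i^*\cdot\mathbf g_1=\lceil i/2\rceil,\qquad\mathbf a_i^*\cdot\mathbf g_2=\lfloor i/2\rfloor.\tag{3}$$

Write $[\mathbf x,\mathbf g]=\{\mathbf x+\tau\mathbf g:\tau=0,\dots,n-1\}$. The inputs are:

(a) $\tau\mathbf f_\nu$, for $\tau=0,\dots,4n-1$ and $\nu=1,\dots,4$;

(b) $[\pm2\mathbf e_l,\mathbf g_0]$, for $1\le l\le d$;

(c) $[\mathbf e_l-\mathbf e_{l+1}+7\mathbf f_1,\mathbf g_0]$, for $1\le l<d$;

(d) $[2\mathbf e_d+\mathbf f_1,\mathbf g_1]$ and $[2\mathbf e_1+\mathbf f_1+\mathbf f_3,\mathbf g_2]$.

These are $N+4n-3$ integer points, with entries of absolute value at most $4n+3$.

**Remark 3.1** Groups (a) and (b) leave $d$ free slopes per rule. Group (c) links the slopes of each rule in a cubic chain, running forwards for odd rules and backwards for even rules. Group (d) joins these chains end to end.

## 4. Convergence rate theorems

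The theorem of [5] rests on the following assumption, together with an upper bound on $\eta$ that depends on $C_0$.

(A) The weight vectors $\mathbf p_i^k,\mathbf a_i^k,\mathbf b_i^k$ of all rules are bounded in norm by a constant $C_0$.

Let $\lambda$ be the largest eigenvalue of $\nabla^2E(\mathbf W^*)$. The rates to be established are

$$\|\mathbf W^k-\mathbf W^*\|\sim(\kappa\eta k)^{-\frac1{2\rho-2}},\qquad E(\mathbf W^k)\asymp k^{-1-\frac1{\rho-1}},\qquad\|\nabla E(\mathbf W^k)\|\asymp k^{-1-\frac1{2\rho-2}},\tag{4}$$

where $\kappa>0$ depends on neither $\eta$ nor $\mathbf W^0$.

**Theorem 4.1** *Take $\mathcal S_m$ with $\rho=3^{m-1}$, or $\mathcal S_{n,m}$ with $\rho=3^{n(m-5)}$. Then:*

(i) *$\mathbf W^*$ is a ravine point of order $\rho$.*

(ii) *For each $\eta_0\in(0,2/\lambda)$ there is a bounded neighborhood $U$ of $\mathbf W^*$ with the following property. If $0<\eta\le\eta_0$ and $\mathbf W^0\in U$, then the learning sequence stays in $U$, has nonincreasing error, and converges to $\mathbf W^*$.*

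(iii) *For each $\eta\in(0,2/\lambda)$, every learning sequence that converges to $\mathbf W^*$ satisfies (4), except for a null set of initial values. For each $\eta>2/\lambda$, only a null set of initial values gives convergence to $\mathbf W^*$.*

By (ii), Assumption (A) holds with $C_0$ independent of $\eta$. So these examples meet the hypotheses of [5] for all sufficiently small $\eta$. (The limit of the error is stated there to be positive. Its proof gives nonnegativity, and here the limit is zero.)

For one rule, the lower bound is global and has a finite-time counterpart.

**Theorem 4.2** *Take $\mathcal S_m$ and $\rho=3^{m-1}$. Let $Z$ consist of the $2^m$ points obtained from $\mathbf W^*$ by changing signs of the $b_l^*$. Then:*

(i) *$Z$ is the zero set of $E$. For each positive $\eta\ne2/\lambda$ and almost every $\mathbf W^0\in\mathbb R^{3m+1}$, either $E(\mathbf W^k)\not\to0$, or (4) holds with $\mathbf W^*$ replaced by a point of $Z$.*

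(ii) *There is a $\widehat{\mathbf W}$ at distance more than $0.3$ from $Z$ that fits $3m$ samples exactly and the remaining one within $7^{-\rho}$. Let a sequence start at $\widehat{\mathbf W}$ and satisfy*

$$E(\mathbf W^{k+1})\le E(\mathbf W^k)-c_0\|\mathbf W^{k+1}-\mathbf W^k\|^2$$

*with $c_0>0$. Then it needs at least $0.08\,c_0\,49^{\rho}$ steps to come within $0.1$ of $Z$.*

The last theorem limits how slow any example with an isolated exact fit can be.

**Theorem 4.3** *Let $\mathbf W^*$ be an isolated exact fit for an arbitrary training set. Put $r=nN$ and*

$$M=2^{r(r-1)/2}\,25^N(10N+1)^r.$$

*If the inputs lie in $\{-Q,\dots,Q\}^m$ for an integer $Q\ge1$, one may instead put $M=(14mQ^2)^N$. Then:*

(i) *$E(\mathbf W)\ge c\|\mathbf W-\mathbf W^*\|^M$ near $\mathbf W^*$, for some $c>0$.*

(ii) *If $0<\eta<2/\lambda$, every learning sequence converging to $\mathbf W^*$ satisfies $\|\mathbf W^k-\mathbf W^*\|=O(k^{-1/(M-2)})$.*

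Thus, for $m\ge6$ and integer inputs with $4n+3\le Q\le N^{O(1)}$, the largest order of an isolated exact fit lies between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.

## 5. Proof of the theorems

We first prove four lemmas and then treat the statements in turn.

Consider one rule of either construction and omit its index. For $p_0>0$, put

$$v_l=\frac{p_l}{p_0}-p_l^*,\quad\alpha_l=2b_l^2a_l-2b_l^{*2}a_l^*,\quad\beta_l=b_l^{*2}-b_l^2,\quad\gamma=\log p_0-\sum_l(b_l^2a_l^2-b_l^{*2}a_l^{*2}).\tag{5}$$

Since $b_l^*\ne0$, these are analytic coordinates centered at the true rule. With $L(\mathbf x)=1+\sum_{l\ge1}p_l^*x_l$, we have

$$Y(\mathbf x)=h^*(\mathbf x)\big(L(\mathbf x)+\mathbf v\cdot\mathbf x\big)\exp\Big(\gamma+\sum_l(\alpha_lx_l+\beta_lx_l^2)\Big).\tag{6}$$

At integer points $L$ is odd, hence nonzero. Wherever the ratio is positive, put $R(\mathbf x)=\log(Y(\mathbf x)/Y^*(\mathbf x))$. For fixed $\mathbf x$, we have $|R(\mathbf x)|\asymp|Y(\mathbf x)-Y^*(\mathbf x)|$ near the true rule. Also $R(\mathbf 0)=\gamma$ and

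$$s_l^\pm:=R(\pm2\mathbf e_l)=\log\Big(1\pm\frac{2v_l}{1\pm2p_l^*}\Big)+\gamma\pm2\alpha_l+4\beta_l.\tag{7}$$

So any pair of coordinates $(\alpha_l,\beta_l)$ may be replaced by $(s_l^+,s_l^-)$.

**Lemma 5.1** *Let $\theta_\pm(\xi)=\xi(\xi\pm2)/8$. Then $R(\mathbf x)=F_{\mathbf x}(\mathbf v)+\Lambda_{\mathbf x}(\gamma,\mathbf s)$, where $\Lambda_{\mathbf x}$ is linear and*

$$F_{\mathbf x}(\mathbf v)=\log\Big(1+\frac{\mathbf v\cdot\mathbf x}{L(\mathbf x)}\Big)-\sum_l\sum_\pm\theta_\pm(x_l)\log\Big(1\pm\frac{2v_l}{1\pm2p_l^*}\Big).$$

**Proof** Insert the identity $\alpha\xi+\beta\xi^2=\sum_\pm\theta_\pm(\xi)(\pm2\alpha+4\beta)$ into (6), and use (7). $\square$

For slopes equal to $2$, the following functions will occur:

$$\psi_\xi(v)=\theta_+(\xi)\log\Big(1+\frac{2v}5\Big)+\theta_-(\xi)\log\Big(1+\frac{2v}3\Big),\qquad\chi(v)=\log\Big(1+\frac v3\Big)-\psi_1(v),$$

$$\Phi_\xi(v,w)=\log\Big(1+\frac{v+\xi w}{15}\Big)-\psi_1(v)-\psi_\xi(w),\qquad\varphi(v)=\Phi_\xi(v,0).$$

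From $\psi_1'(v)=\frac{1+v}{(5+2v)(3+2v)}$ and $\psi_\xi'(0)=\xi(2\xi-1)/15$, we get

$$\varphi'(v)=\frac{3v^2}{(15+v)(5+2v)(3+2v)},\quad\chi'(v)=\frac{3(2+v)^2}{(3+v)(5+2v)(3+2v)},\quad\partial_w\Phi_\xi(0,0)=\frac{2\xi(1-\xi)}{15}.\tag{8}$$

Hence $\varphi$ and $\chi$ are strictly increasing on $(-3/2,\infty)$. At the origin, $\chi$ has a simple zero and $\varphi$ has a triple zero.

We shall repeatedly eliminate variables as follows. Let $\mathbf r=(\mathbf r_1,\mathbf r_2)$ be analytic in $(\boldsymbol\pi,\boldsymbol\omega)$ near the origin. Since $\mathbf r_2$ is Lipschitz,

$$\|\mathbf r_1\|\asymp\|\boldsymbol\pi\|\quad\Longrightarrow\quad\|\mathbf r\|\asymp\|\boldsymbol\pi\|+\|\mathbf r_2(\mathbf 0,\boldsymbol\omega)\|.\tag{9}$$

**Lemma 5.2** *For $1\le j<K$, let $G_j(t_j,t_{j+1})$ be analytic, with $\partial_2G_j(0,0)\ne0$, and let $G_j(\cdot,0)$ have a zero of order $o_j\ge1$ at $0$. Let $G_K(t_K)$ be analytic with a simple zero at $0$. Then $(t_1,G_1,\dots,G_{K-1})$ are local coordinates, and*

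$$\sum_{j\le K}G_j^2\asymp t_1^{2o_1\cdots o_{K-1}}+\sum_{j<K}G_j^2.$$

**Proof** The Jacobian is triangular with nonzero diagonal. The equation $G_j=0$ gives $|t_{j+1}|\asymp|t_j|^{o_j}$. So $|G_K|\asymp|t_1|^{o_1\cdots o_{K-1}}$ where $G_1=\dots=G_{K-1}=0$. Now apply (9). $\square$

**Lemma 5.3** *Suppose $E(\mathbf W^*)=0$ and $E\ge c\|\mathbf W-\mathbf W^*\|^M$ near $\mathbf W^*$, with $M>2$. Then the conclusion of Theorem 4.1(ii) holds, and the sequences in $U$ satisfy $\|\mathbf W^k-\mathbf W^*\|=O(k^{-1/(M-2)})$.*

**Proof** An analytic function $f$ with $f(\mathbf 0)=0$ satisfies $|f(\mathbf z)|\le C\|\mathbf z\|\|\nabla f(\mathbf z)\|$ near $\mathbf 0$ [20]. Hence $\|\nabla E\|\ge c_1E^{1-1/M}$ near $\mathbf W^*$.

Choose $\lambda'>\lambda$ with $\eta_0\lambda'<2$. Choose an open ball of radius $3\delta$ about $\mathbf W^*$ on which both lower bounds hold and $\|\nabla^2E\|\le\lambda'$. Let $U$ be the part of this ball where $E<c\delta^M$.

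A point $\mathbf W\in U$ lies within $\delta$ of $\mathbf W^*$, so $T(\mathbf W)$ lies in the ball. With $\epsilon=1-2/M$, Taylor's formula gives

$$E(T(\mathbf W))\le E(\mathbf W)-\eta\Big(1-\frac{\eta\lambda'}2\Big)\|\nabla E(\mathbf W)\|^2\le E(\mathbf W)\big(1-c_2E(\mathbf W)^\epsilon\big).$$

Thus $T(U)\subset U$. Moreover, $E(\mathbf W^k)^{-\epsilon}$ grows by at least $\epsilon c_2$ per step as long as the error is positive. So $E(\mathbf W^k)=O(k^{-M/(M-2)})$, and the rate follows. $\square$

**Lemma 5.4** *The conclusion of Theorem 4.1(iii) holds at every ravine point of order $\rho$.*

**Proof** Move $\mathbf W^*$ to the origin. By Definition 3.1, the Hessian $H$ there has a one-dimensional kernel, tangent to the curve $\boldsymbol\sigma=\mathbf 0$. Take new orthonormal coordinates $(t,\mathbf z)$ in which $H=\operatorname{diag}(0,H_0)$, with $H_0$ positive definite.

The equation $\nabla_{\mathbf z}E=0$ defines an analytic function $\mathbf z=\boldsymbol\zeta(t)=O(t^2)$. By convexity in $\mathbf z$, the value $f(t)=E(t,\boldsymbol\zeta(t))$ is the minimum of $E(t,\cdot)$ on a fixed small ball. We have $E\ge c\|\mathbf W\|^{2\rho}$ near the origin, and $E\asymp t^{2\rho}$ on the curve $\boldsymbol\sigma=\mathbf 0$. Hence

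$$f(t)=At^{2\rho}+O(|t|^{2\rho+1}),\qquad A>0.$$

Put $\mathbf w=\mathbf z-\boldsymbol\zeta(t)$ and $\delta=|t|+\|\mathbf w\|$. Then

$$E=f(t)+O(\|\mathbf w\|^2),\qquad\partial_tE=f'(t)+O(\delta\|\mathbf w\|),\qquad\nabla_{\mathbf z}E=H_0\mathbf w+O(\delta\|\mathbf w\|).\tag{10}$$

*The rates.* Let $\eta\lambda<2$, and fix $\|I-\eta H_0\|<q<q_1<1$. Denote the next iterate by a superscript $+$. By (10) and $\boldsymbol\zeta'(t)=O(|t|)$, on a small ball $B$ we have

$$t^+=t-\eta f'(t)+O(\delta\|\mathbf w\|),\qquad\|\mathbf w^+\|\le q\|\mathbf w\|+Ct^{2\rho}.\tag{11}$$

Consider a sequence that stays in $B$ and tends to the origin. If $\|\mathbf w\|<|t|$ at some step, then $t^+=t(1+O(|t|))$ and $\|\mathbf w^+\|\le q_1|t|<|t^+|$, provided $B$ is small. So this inequality persists. The ratio $X=\|\mathbf w\|/t^{2\rho}$ then satisfies $X^+\le q_1X+2C$ and stays bounded. Therefore

$$t^+=t-2\rho A\eta\,t^{2\rho-1}+O(t^{2\rho}).$$

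It follows that $t_{k+1}^{2-2\rho}-t_k^{2-2\rho}\to\kappa\eta$, where $\kappa=2\rho(2\rho-2)A$. Summing and using (10) proves (4).

Let $S$ be the set of points whose sequence stays in $B$ and has $|t|\le\|\mathbf w\|$ at every step. By (11), these sequences are $O(q_1^k)$. If instead $\eta\lambda>2$, let $S$ be the set of all points whose sequence stays in a small ball $B$. In both cases the exceptional initial values lie in $\bigcup_kT^{-k}(S)$.

*The null set.* If $\eta\lambda<2$, let $V=\ker H$ and $\mu=1$. If $\eta\lambda>2$, let $V$ be the eigenspace of $\lambda$ and $\mu=\eta\lambda-1$. The map $I-\eta H$ multiplies lengths in $V$ by $\mu$, and has norm $\mu'<\mu$ on $V^\perp$.

Choose $\epsilon>0$ with $4\epsilon<\mu-\mu'$, such that $\mu-2\epsilon$ exceeds $q_1$ in the first case and $1$ in the second. Take $B$ so small that $T-(I-\eta H)$ is $\epsilon$-Lipschitz on it.

Suppose two points of $B$ differ by $(\mathbf d_1,\mathbf d_2)\in V\oplus V^\perp$ with $\|\mathbf d_2\|\le\|\mathbf d_1\|$. Their images then satisfy

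$$\|\mathbf d_1^+\|\ge(\mu-2\epsilon)\|\mathbf d_1\|\ge(\mu'+2\epsilon)\|\mathbf d_1\|\ge\|\mathbf d_2^+\|.$$

Two distinct points of $S$ on one translate of $V$ would thus have iterates at distance at least $c(\mu-2\epsilon)^k$. This is impossible in both cases. By Fubini's theorem, the Borel set $S$ is null.

Finally, fix the coefficients, set all $b_{li}=1$, and send the centers to infinity. Then $\nabla^2E\to0$, so the analytic function $\det DT$ is not identically zero. Hence $T$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $T$ are null. $\square$

**Proof of Theorem 4.1, Statement (i)** Consider $\mathcal S_m$ first. The inputs $\mathbf 0$ and $\pm2\mathbf e_l$ give residuals comparable to $\gamma$ and $s_l^\pm$. Since $L(\mathbf e_l+6\mathbf e_{l+1})=15$ and $L(\mathbf e_m)=3$, Lemma 5.1 and (9) yield

$$E\asymp\gamma^2+\|\mathbf s\|^2+\sum_{l<m}\Phi_6(v_l,v_{l+1})^2+\chi(v_m)^2.$$

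By (8), Lemma 5.2 applies with $m-1$ links of order $3$. This gives $\rho=3^{m-1}$.

For $\mathcal S_{n,m}$ we treat the four groups of inputs in turn. Write $D_i=Y_i-Y_i^*$.

*Group* (a). Let $\boldsymbol\pi$ collect all $\gamma_i$ and all $v_{li},\alpha_{li},\beta_{li}$ with $l>d$. By (6), the residuals of this group depend only on $\boldsymbol\pi$. At $\tau\mathbf e_l$ with $l>d$, their linear part is

$$e^{-\tau^2}\sum_ie^{-\|\mathbf a_i^*\|^2}P_i(\tau)e^{2a_{li}^*\tau},\qquad P_i(\tau)=v_{li}\tau+(1+p_{li}^*\tau)(\gamma_i+\alpha_{li}\tau+\beta_{li}\tau^2).$$

The $n$ numbers $a_{li}^*$ are distinct, and $\deg P_i\le3$. By repeated use of Rolle's theorem, such a sum has at most $4n-1$ real zeros unless every $P_i$ vanishes. If $P_i=0$, then evaluation at $\tau=-1/p_{li}^*$ gives $v_{li}=0$, and hence $\gamma_i=\alpha_{li}=\beta_{li}=0$.

So the linear part is injective, and these residuals have norm $\asymp\|\boldsymbol\pi\|$. By (9), we may put $\boldsymbol\pi=\mathbf 0$ in the other residuals.

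When $\boldsymbol\pi=\mathbf 0$, the last four centers and widths of each rule have their true values, and its last four slopes are proportional to the true ones. For $\mathbf g\in\{\mathbf g_0,\mathbf g_1,\mathbf g_2\}$, the residual at $\mathbf x+\tau\mathbf g$ is therefore exactly

$$e^{-2\tau\mathbf x\cdot\mathbf g-\tau^2\|\mathbf g\|^2}\sum_iD_i(\mathbf x)\,e^{2\tau\mathbf a_i^*\cdot\mathbf g}.$$

Partition the rules into classes by the value of $\mathbf a_i^*\cdot\mathbf g$. There are at most $n$ classes, so the corresponding Vandermonde matrix has full column rank. Hence the sum of squared residuals on $[\mathbf x,\mathbf g]$ is comparable to

$$\sum_{\text{classes }I}\Big(\sum_{i\in I}D_i(\mathbf x)\Big)^2.\tag{12}$$

*Group* (b). By (3), the classes for $\mathbf g_0$ are single rules. So this group contributes an amount comparable to $\|\mathbf s\|^2$, where $\mathbf s$ now collects the $s_{li}^\pm$ with $l\le d$. We use (9) again and put $\mathbf s=\mathbf 0$. The remaining coordinates are the $v_{li}$ with $l\le d$. By (7), the $s_{li}^\pm$ with $l>d$ also vanish. Lemma 5.1 therefore gives $R(\mathbf x)=F_{\mathbf x}(\mathbf v)$ for every rule.

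*Group* (c). The classes are again single rules. At $\mathbf x=\mathbf e_l-\mathbf e_{l+1}+7\mathbf f_1$, every rule has $L(\mathbf x)=15$. Using $\theta_+(-\xi)=\theta_-(\xi)$, we obtain

$$F_{\mathbf x}=\begin{cases}\Phi_{-1}(v_{li},\,v_{l+1,i}),&i\text{ odd},\\ \Phi_{-1}(-v_{l+1,i},\,-v_{li}),&i\text{ even}.\end{cases}$$

Arrange the variables in the order

$$v_{11},\dots,v_{d1},\quad v_{d2},\dots,v_{12},\quad v_{13},\dots,v_{d3},\quad\dots$$

By (8), each pair of consecutive variables within a rule is joined by a link of order $3$, in the sense of Lemma 5.2.

*Group* (d). Here $\mathbf x=2\mathbf e_l+\mathbf z$, with $(l,\mathbf z)=(d,\mathbf f_1)$ or $(1,\mathbf f_1+\mathbf f_3)$. Let $A_i$ be the inner product of $\mathbf z$ with the true slope vector of rule $i$. Then

$$F_{\mathbf x}=\log\Big(1+\frac{2v_{li}}{1+2p_{li}^*+A_i}\Big)-\log\Big(1+\frac{2v_{li}}{1+2p_{li}^*}\Big).$$

Thus $D_i(\mathbf x)=Y_i^*(\mathbf x)(e^{F_{\mathbf x}}-1)$ depends only on $v_{li}$. It has a simple zero if $A_i\ne0$, and it vanishes identically if $A_i=0$.

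For $l=d$, all $A_i$ equal $2$, and the classes are $\{1,2\},\{3,4\},\dots$. For $l=1$, we have $A_1=0$ and $A_i=4$ for $i\ge2$, and the classes are $\{1\},\{2,3\},\{4,5\},\dots$. The first of these latter classes contributes nothing.

So (12) supplies exactly one link of order $1$ from the last variable of rule $i$ to the first variable of rule $i+1$, for each $i<n$. Its only other nonzero term comes from the class $\{n\}$, whose sum has a simple zero in the last variable of rule $n$.

Lemma 5.2 now applies to the whole list. There are $n(d-1)=n(m-5)$ links of order $3$, which proves Statement (i).

**Proof of Statements (ii) and (iii)** Apply Lemma 5.3 with $M=2\rho$, and Lemma 5.4. $\square$

**Proof of Theorem 4.2, Statement (i)** We claim that every sequence of weights with $E\to0$ approaches $Z$. All desired outputs are nonzero, so eventually all outputs have the correct signs. Then $p_0>0$ and $v_l>-3/2$, and Lemma 5.1 applies. Hence $\gamma$, $\mathbf s$, $\chi(v_m)$ and all $\Phi_6(v_l,v_{l+1})$ tend to zero.

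Strict monotonicity of $\chi$ gives $v_m\to0$. If $v_{l+1}\to0$, then

$$\Phi_6(v_l,v_{l+1})-\varphi(v_l)=\log\Big(1+\frac{6v_{l+1}}{15+v_l}\Big)-\psi_6(v_{l+1})\to0.$$

So $\varphi(v_l)\to0$, and strict monotonicity gives $v_l\to0$. By (7), all $\alpha_l,\beta_l\to0$. The claim now follows from (5). In particular, $Z$ is the zero set of $E$.

If a learning sequence approaches the finite set $Z$, its steps tend to zero, so it converges to one point of $Z$. Changing the sign of $b_l$ is an isometry that preserves $E$. Hence Theorem 4.1(iii) applies at each point of $Z$.

**Proof of Statement (ii)** On $[0,1]^2$ we have $0\le\varphi(v)\le v^3/225$ by (8), and

$$\partial_w\Phi_6(v,w)=\frac6{15+v+6w}-\frac{12}{5+2w}-\frac6{3+2w}<-2.$$

So $\Phi_6(v,\cdot)$ has a root in $[0,v^3/450]$. Start from $v_1=1$ and take such roots successively. Since $450>7^3$, we get $0\le v_m\le7^{-\rho}$.

Put $\gamma=0$ and $\mathbf s=\mathbf 0$. Then (7) gives $\beta_l\le0$, so (5) can be solved for a real weight vector $\widehat{\mathbf W}$. It fits every sample except possibly the one at $\mathbf e_m$. There the desired output lies in $(0,3]$, and $0\le\chi(v_m)\le\log(1+v_m/3)$. So the residual lies in $[0,v_m]$.

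Since $v_1=1$, we have $\widehat p_1=3\widehat p_0$, whereas $(p_0,p_1)=(1,2)$ on $Z$. The distance to $Z$ is therefore at least $1/\sqrt{10}>0.3$. Finally, the Cauchy-Schwarz inequality gives

$$\|\mathbf W^k-\widehat{\mathbf W}\|^2\le\frac{kE(\widehat{\mathbf W})}{c_0}\le\frac{k\,49^{-\rho}}{2c_0}.$$

To come within $0.1$ of $Z$, the left side must exceed $0.04$. $\square$

**Proof of Theorem 4.3, Statement (i)** We use two published results.

1) ([18]) A real polynomial $P$ of degree $D$ in $N$ variables with an isolated real zero at the origin satisfies $|P(\mathbf z)|\ge c\|\mathbf z\|^{(D-1)^N+1}$ near the origin.

2) (A special case of [19]) Consider $\nu$ equations in $\mathbf u\in\mathbb C^\nu$. Suppose they are polynomials of degree at most $D$ in $\mathbf u$ and in $r$ fixed exponentials of linear forms in $\mathbf u$, with coefficients analytic in a parameter $\varepsilon$. Then at most $2^{r(r-1)/2}D^\nu(\nu D+1)^r$ isolated solutions for $\varepsilon\ne0$ converge to a given point as $\varepsilon\to0$.

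All $b_{li}^*$ are nonzero, since otherwise $a_{li}$ could vary without changing $E$. So near $\mathbf W^*$ we may use as coordinates the coefficients in

$$Y_i(\mathbf x)=\Big(c_{0i}+\sum_lc_{li}x_l\Big)\exp\sum_l(A_{li}x_l+B_{li}x_l^2).$$

*Integer inputs.* First translate the inputs into $\{0,\dots,2Q\}^m$. This changes the weights by an invertible affine map. In the coordinates $c_{li},e^{A_{li}},e^{B_{li}}$, each output is a polynomial of degree at most $1+m(2Q+4Q^2)\le7mQ^2$. Apply 1) to $E$.

*Arbitrary inputs.* Let $\boldsymbol\omega$ be the coordinates $(c_{li},A_{li},B_{li})$, centered at $\mathbf W^*$. Put $G_j=(y(\mathbf x^j)-O^j)^2$, and let $\Omega$ be a closed ball about $\mathbf 0$ containing no other zero of $E$.

For $\boldsymbol\ell\in\mathbb R^N$, $\mathbf q\in[1,2]^J$, $\varepsilon\in\{2^{-1},2^{-2},\dots\}$ and $I\subset\{1,\dots,J\}$, consider the system

$$G_j(\boldsymbol\omega)=\varepsilon q_j\quad(j\in I),\qquad\sum_{j\in I}\mu_j\nabla G_j(\boldsymbol\omega)=\boldsymbol\ell.\tag{13}$$

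By Sard's theorem, almost every $(\boldsymbol\ell,\mathbf q)$ has two properties for all $I$ and all these $\varepsilon$. First, $(\varepsilon q_j)_{j\in I}$ is a regular value of $(G_j)_{j\in I}$. Second, every real solution $(\boldsymbol\omega,\boldsymbol\mu)$ of (13) has a nonsingular Jacobian. Fix such a pair.

Let $\boldsymbol\omega_\varepsilon$ maximize $\boldsymbol\ell\cdot\boldsymbol\omega$ on

$$\Omega_\varepsilon=\{\boldsymbol\omega\in\Omega:G_j(\boldsymbol\omega)\le\varepsilon q_j\text{ for all }j\}.$$

These sets shrink to $\{\mathbf 0\}$, so $\boldsymbol\omega_\varepsilon$ is interior to $\Omega$ for small $\varepsilon$. The active constraints have independent gradients. Hence their index set $I$ has $|I|\le N$, and (13) holds by the Lagrange multiplier rule.

We claim that $\|\boldsymbol\omega_\varepsilon\|=O(\varepsilon^{1/M})$. Otherwise, take a subsequence along which $\|\boldsymbol\omega_\varepsilon\|\varepsilon^{-1/M}\to\infty$, the set $I$ is constant, and $[1:\boldsymbol\mu]$ converges in projective space. Replace $\boldsymbol\ell$ by $\mu_0\boldsymbol\ell$ in (13), and set equal to $1$ a homogeneous coordinate that is nonzero at the limit.

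This gives a square system in $\nu\le2N$ unknowns $\mathbf u$. It has degree at most $5$ and involves at most $n|I|\le r$ exponentials. Our solutions remain nonsingular and converge to a point $\mathbf u^*$.

The complex solution set in $(\mathbf u,\varepsilon)$ has finitely many irreducible components at $(\mathbf u^*,0)$. Near each of our solutions it is a smooth curve. So infinitely many of them lie on one component of dimension one, on which $\varepsilon$ is not constant. This component has an injective Puiseux parametrization $\tau\mapsto(\mathbf u(\tau),\tau^e)$.

For small $\tau\ne0$ it meets no other component. It thus gives $e$ isolated solutions for each small $\varepsilon\ne0$, and 2) yields $e\le M$. Along it, $\|\boldsymbol\omega_\varepsilon\|=O(|\tau|)=O(\varepsilon^{1/M})$. This contradiction proves the claim.

A point of $\Omega$ with $\varepsilon/4<E\le\varepsilon/2$ belongs to $\Omega_\varepsilon$. Hence $\boldsymbol\ell\cdot\boldsymbol\omega\le CE^{1/M}$ near $\mathbf 0$. This holds for almost every $\boldsymbol\ell$. Choosing finitely many such vectors whose convex hull contains a neighborhood of $\mathbf 0$, we obtain $\|\boldsymbol\omega\|\le C'E^{1/M}$.

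**Proof of Statement (ii)** The sequence eventually enters the neighborhood $U$ of Lemma 5.3, which gives the rate. $\square$

## 6. Conclusion

The convergence theorem of [5] cannot be supplemented by any power rate for the weights that is independent of the network size. Even with bounded weights, exact data and a locally unique solution, the exponent can be exponentially small in the number $N$ of weights.

For one rule, this is caused by the first-order consequent. A single zero-order rule has logarithmic residuals that are linear in $(\gamma,\boldsymbol\alpha,\boldsymbol\beta)$, so its isolated exact fits have order $1$.

Our training sets are specially designed, and we make no claim about typical data. For $m\ge6$ and arbitrary real inputs, the largest order of an isolated exact fit lies between $3^{n(m-5)}$ and $2^{O(n^2N^2)}$. We have not closed this gap.
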